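# Annealed Subsampling for Factorizing Redundant Matrices at Near-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many entries of a noisy matrix with redundant rows must be read in order to factorize it. Suppose that each of the $p$ rows carries a signal of size $a$ under unit noise, and that this signal is a bounded average of the signals of about $s$ rows. We give a streaming, polynomial-time algorithm that reads $\tilde O(p/(sa^4)+p/a^2)$ entries and returns a sparse factorization reproducing every signal covariance. This order is optimal even with unlimited computation. The number of atoms, their overlaps, the code correlations and the noise variances need not be known. Under the planted clique conjecture, in a regime of weak signals, polynomial-time algorithms that read full columns need about $s$ times more entries. For a single weak atom we obtain exact orders: $p/(sa^4)$ entries to detect it, and $p\log s/(sa^4)$ to locate half of it. The first bound answers a question of Castro, Lugosi and Savalle.

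## I. Introduction

Matrix factorization represents the columns of a data matrix as combinations of a few atoms. In functional MRI or hyperspectral imaging, the matrix is large in both directions, and merely reading it is expensive. Online algorithms [1] handle the columns by streaming them. Mensch, Mairal, Thirion and Varoquaux [2] proposed to subsample the rows as well. Their algorithm, SOMF, computes codes and dictionary updates from a random fraction $1/r$ of the rows of each mini-batch. They measured speed-ups of up to 13, attributed them to redundancy among the rows, and suggested lowering $r$ during the run.

Their theorem shows that subsampling is harmless in the limit, since limit points remain stationary. It leaves open whether subsampling *helps*, by how much, and what redundancy should mean. A gain is not obvious, because a cheaper column is also a less informative one.

We answer these questions in a statistical model, where the gain turns out to be computational. The hard step is to discover which rows resemble each other. Comparing two raw rows takes many columns, but redundancy lets us do this on a few rows only. Averaging similar rows then gives a less noisy reference, against which more rows can be compared using fewer columns. Repeating this step doubles the number of rows and halves the number of columns, until all rows are reached.

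*Contribution.* We introduce an algorithm built on this idea, which lowers the reduction factor from about $s$ to 1.

- It factorizes every redundant model from a number of entries that is optimal up to logarithmic factors (Propositions 1 and 3). In particular, it recovers dictionaries with many overlapping atoms and correlated codes (Proposition 2).
- Under the planted clique conjecture, it can save a factor $s$, up to logarithms, over every polynomial-time method that reads full columns (Section IV-D).
- For one atom, we determine up to constants the cost of detection and of localization under adaptive masks (Proposition 4).

Propositions 1–4 are unconditional. The algorithm is new, and we make no claim on the speed of SOMF itself.

*Notations.* Vectors and matrices are bold, and $\mathbf e_j$ is a basis vector. The $j$-th *row* of $\mathbf D$ is $\mathbf d_j$. We write $\|\cdot\|_{\max}$ for the largest absolute entry. A variable $Y$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{tY}\le e^{t^2\sigma^2/2}$ for all $t$. The constants $c,C>0$ may change from line to line, and $\tilde O$ hides logarithmic factors.

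## II. Prior art: factorization from full and masked columns

### A. Problem statement

The columns $\mathbf x_1,\mathbf x_2,\dots\in\mathbb R^p$, with $p\ge2$, are independent copies of

$$\mathbf x=\boldsymbol\zeta+\boldsymbol\xi,\qquad \boldsymbol\zeta=\mathbf D\boldsymbol\alpha .\tag{1}$$

Here $\mathbf D\in\mathbb R^{p\times k}$ is the dictionary, $\boldsymbol\alpha$ is a random code and $\boldsymbol\xi$ is noise. Each $\zeta_j$ has size at most $a\le1$, and each $\xi_j$ has size at most 1. We set $\boldsymbol\Gamma=\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top]$ and $|\mathbf v|_\Gamma=(\mathbf v^\top\boldsymbol\Gamma\mathbf v)^{1/2}$.

At step $t$, a *masked algorithm* chooses a nonempty set $O_t$ of rows, using its past observations and its own randomness. It then sees $\mathbf x_t$ on $O_t$. Its cost is the number of entries $N=\sum_t|O_t|$. We seek a factorization that reproduces each entry of $\boldsymbol\Gamma$ within a small fraction of $a^2$.

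The simplest instance has one atom, with an unknown support $S$ of size $s$:

$$\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma_S),\qquad \boldsymbol\Sigma_S=\mathbf I+a^2\mathbf 1_S\mathbf 1_S^\top .\tag{2}$$

### B. Methods that read full columns

Model (2) is sparse PCA. When $sa^2\le1$, exhaustive search detects the atom from $\tilde O(1/(sa^4))$ columns [3]. For $s\le\sqrt p$, known polynomial-time methods need about $1/a^4$ columns [4]–[6].

Berthet and Rigollet [7] related this gap to the planted clique conjecture, which states that no polynomial-time algorithm detects a clique of size $o(\sqrt n)$ planted in $G(n,1/2)$. We use the following result of Brennan and Bresler [8, Theorem 1.1]. Under that conjecture, no randomized polynomial-time algorithm distinguishes $n$ full columns of (2) from pure noise when

$$s=o(\sqrt p),\qquad s=o(n^{1/6}),\qquad a^2=\tilde o(n^{-1/2}).\tag{3}$$

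For many overlapping atoms, Bing et al. [9] recover $\mathbf D$ from an entrywise accurate sample covariance, provided that some rows belong to a single atom. In our scaling, such accuracy takes about $\log p/a^4$ full columns.

### C. Methods that read masked columns

Lyu [10] obtained rates of convergence to stationarity for a family of algorithms that contains SOMF. For worst-case subspace learning, independent random masks multiply the required number of columns by $r^2$, so they increase the number of entries read [11]. Haas et al. [12] use subsampled coordinates to refine an approximate eigenspace.

The closest work is that of Castro, Lugosi and Savalle [13]. They study detection with adaptive masks in (2), and in its variant with unit diagonal. For $sa^2\to0$, they show that $\tilde O(p/(sa^4))$ entries suffice and that $\Omega(p/(s^2a^4))$ are necessary. They leave open whether this lower bound is loose.

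Subsampling has also been used to find planted cliques in sublinear time [14], and to avoid a computational gap in clustering when each item can be measured repeatedly [15]. In our setting each entry has a single noisy value, and the rows need not form clusters.

## III. Annealed subsampling for redundant data

### A. Redundancy

We call a row redundant when its signal can be obtained by averaging many rows. This resembles self-expression in subspace clustering [16], except that the weights must be spread out.

*Definition 1 (Redundant rows).* Let $\kappa\ge1$. A set $\mathcal J$ of rows is $(s,\kappa,\eta)$-redundant if, for each $j\in\mathcal J$, there is a vector $\mathbf w^{(j)}$ supported on $\mathcal J$ with

$$\|\mathbf w^{(j)}\|_1\le\kappa,\qquad \|\mathbf w^{(j)}\|_\infty\le\kappa/s,\qquad |\mathbf w^{(j)}-\mathbf e_j|_\Gamma\le\eta a .$$

The algorithm knows neither $\mathcal J$ nor the weights. We give three examples, none of which restricts the code correlations.

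1. *Atoms with pure rows.* Suppose that $\|\mathbf d_j\|_1\le a$ for all $j$, and that each atom $h$ has $s$ rows equal to $\pm a\mathbf e_h$. Put the weight $\pm d_{jh}/(sa)$ on each of these rows. This shows that the set of all rows is $(s,1,0)$-redundant. Model (2) is a special case.
2. *Sparse atoms without pure rows.* Suppose that the atoms are $s$-sparse, $\|\mathbf d_j\|_1\le a$, and $\|(\mathbf D^\top\mathbf D)^{-1}\|_{1\to1}\le\kappa/(sa^2)$. The weights $\mathbf D(\mathbf D^\top\mathbf D)^{-1}\mathbf d_j$ give $(s,\kappa,0)$-redundancy.
3. *Smooth signals with unknown geometry.* Partition the rows into cells of $|\cdot|_\Gamma$-diameter at most $\eta a$. The union of the cells with at least $s$ rows is $(s,1,\eta)$-redundant.

### B. Algorithm outline

Fix an accuracy $\epsilon\in(0,1)$ and put $\omega=\epsilon/(C_0\kappa)$, where $C_0$ is a large numerical constant. Let $L$ be the largest integer with $2^{-L}s\ge\kappa^2\omega^{-2}\log p$. Set $m_{-1}=1$ and $m_\ell=2^{\ell-L}s$ for $0\le\ell\le L$. For $0\le\ell\le L+1$, set

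$$\sigma_\ell=\kappa\sqrt{\frac1{m_{\ell-1}}+a^2},\qquad n_\ell=\left\lceil\frac{\kappa^2\sigma_\ell^2\log^3p}{(\omega a)^4}\right\rceil,\qquad \gamma_\ell=\frac1{\sigma_\ell}\sqrt{\frac{\log p}{n_\ell}} .$$

Give each row an independent uniform label in $[0,1]$, and let $R_\ell$ contain the rows with label at most $m_\ell/s$. Stage $\ell$ reads only $R_\ell$, so its reduction factor is $2^{L-\ell}$. The $K=|R_0|$ rows of $R_0$ are the *seeds*.

*1) Code computation.* For each seed $i$, we learn a filter $\mathbf w_i$ such that $\mathbf w_i^\top\mathbf x$ has the same signal as $x_i$, with less noise. Stage $\ell$ approximately projects the previous filter, for the seminorm $|\cdot|_\Gamma$, onto

$$\mathcal W_\ell=\{\mathbf w:\ \operatorname{supp}\mathbf w\subset R_\ell,\ \|\mathbf w\|_1\le2\kappa,\ \|\mathbf w\|_\infty\le\kappa/m_\ell\}.$$

These filters satisfy $\|\mathbf w\|_2^2\le2\kappa^2/m_\ell$, so the bound on their noise variance halves at each stage.

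The projection is computed by exponentiated gradient with capped weights [17]. Let $\mathcal Q_\ell$ be the set of probability vectors on $\{0\}\cup(R_\ell\times\{\pm\})$ with $q_{j,\pm}\le1/(2m_\ell)$. The map $w(\mathbf q)_j=2\kappa(q_{j,+}-q_{j,-})$ sends $\mathcal Q_\ell$ onto $\mathcal W_\ell$. Let $\Pi_\ell$ denote normalization followed by Kullback–Leibler projection onto $\mathcal Q_\ell$. It rescales and caps the weights, and can be computed by sorting.

*2) Dictionary update.* Once the filters are learned, we regress each row on the codes. As in [1], [2], this uses two summary matrices $\bar{\mathbf B}$ and $\bar{\mathbf C}$. Both steps omit the products $x_j^2$, which removes the unknown noise variances.

> **Algorithm 1: Annealed subsampled factorization**
>
> 1. Set $\mathbf w_i=\mathbf e_i$ for each seed $i$.
> 2. For $\ell=0,\dots,L$, read $n_\ell$ new columns on $R_\ell$. Use these same columns for all seeds. For seed $i$, set $\mathbf u=\mathbf w_i$ and $\mathbf q_1=\Pi_\ell(\text{uniform})$. On the $t$-th column $\mathbf x$:
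>    - set $\mathbf v=w(\mathbf q_t)-\mathbf u$ and $g_j=x_j(\mathbf v^\top\mathbf x-v_jx_j)$ for $j\in R_\ell$;
>    - multiply each weight $(j,\pm)$ of $\mathbf q_t$ by $e^{\mp\gamma_\ell g_j}$, and apply $\Pi_\ell$ to obtain $\mathbf q_{t+1}$.
>
>    At the end of the stage, replace $\mathbf w_i$ by the average of $w(\mathbf q_1),\dots,w(\mathbf q_{n_\ell})$.
> 3. Let $\mathbf W\in\mathbb R^{p\times K}$ have columns $\mathbf w_i$. Let $\bar{\mathbf B}$ be the average of $(\mathbf x\mathbf x^\top-\operatorname{diag}(\mathbf x\mathbf x^\top))\mathbf W$ over $n_{L+1}$ new full columns. Set $\bar{\mathbf C}=\mathbf W^\top\bar{\mathbf B}$.
> 4. For each row $j$, run $\lceil\kappa^2/\omega^2\rceil$ Frank–Wolfe steps [18] on $\{\mathbf c\in\mathbb R^K:\|\mathbf c\|_1\le2\kappa\}$. Start from $0$, use $\bar{\mathbf C}\mathbf c-\bar{\mathbf B}^\top\mathbf e_j$ as the gradient, and use step sizes $2/(t+2)$, $t\ge0$. Call the result $\hat{\mathbf d}_j$.
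>
> **Output:** the dictionary $\hat{\mathbf D}$ with rows $\hat{\mathbf d}_j$, the encoder $\mathbf W$, and the code covariance $\bar{\mathbf C}$.

*3) Subsampling and time complexity.* The masks do not depend on the data, and each column is used once. The algorithm needs $O(pK)$ memory and $O(KN\log p+pK^2)$ operations. For fixed $\kappa$ and $\epsilon$, the rows of $\hat{\mathbf D}$ have a bounded number of nonzero entries. If $k\asymp p/s$ atoms cover the rows, then $K=\tilde O(k)$, so the work per entry is comparable to that of online factorization.

## IV. Complexity analysis

We first state the principal result and its consequence for dictionary recovery. We then turn to lower bounds. Proofs are in Appendices A and B.

### A. Guarantees for annealed subsampling

**(A)** Each $\zeta_j$ is $a$-sub-Gaussian, with $a\le1$. The variables $\xi_j$ are 1-sub-Gaussian, mutually independent, and independent of $\boldsymbol\zeta$.

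**(B)** The set $\mathcal J$ is $(s,\kappa,\omega)$-redundant, and $\kappa^2\omega^{-2}\log p\le s\le p$.

*Proposition 1 (Factorization of redundant matrices).* Under (A) and (B), the following holds with probability at least $1-1/p$. Algorithm 1 uses $K\le C\kappa^4\epsilon^{-2}(p/s)\log p$ atoms and reads

$$N\le C\,\frac{\kappa^{12}\log^4p}{\epsilon^6}\left(\frac{p}{sa^4}+\frac p{a^2}\right)\tag{4}$$

entries. For all $j,l\in\mathcal J$,

$$\big|(\hat{\mathbf D}\bar{\mathbf C}\hat{\mathbf D}^\top)_{jl}-\Gamma_{jl}\big|\le\epsilon a^2,\qquad \mathbb E\big[(\hat{\mathbf D}\mathbf W^\top\mathbf x-\boldsymbol\zeta)_j^2\big]\le\epsilon^2a^2+\frac{8\kappa^4}{s},\tag{5}$$

where the expectation is over a new column.

No condition is placed on the rank or the spectrum of $\boldsymbol\Gamma$. The first bound in (5) is the accuracy that a sample covariance reaches after about $p/a^4$ entries. Any procedure that works from an entrywise estimate can therefore be run on the output. The pure-row approach of [9] gives the next result.

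*Proposition 2 (Dictionary recovery).* In Example 1, let the noise satisfy (A), and let $\boldsymbol\alpha\sim\mathcal N(0,\mathbf Q)$, where $\mathbf Q\succeq\mu\mathbf I$ has unit diagonal. Let $\epsilon\le c\mu^2$ and $s\ge C_0^2\epsilon^{-2}\log p$. With probability at least $1-1/p$, the output of Algorithm 1 with $\kappa=1$ determines, in polynomial time, the number $k$ and a dictionary $\tilde{\mathbf D}$ such that

$$\max_j\|\tilde{\mathbf d}_j-\mathbf d_j\|_2\le Ca\sqrt\epsilon/\mu$$

after a signed permutation of the atoms.

### B. Optimality

*Proposition 3 (Lower bound for estimation).* Let $s\le p/2$ and $a\le1$. Consider a masked algorithm that reads at most $N$ entries. Suppose that it estimates $\boldsymbol\Gamma$ entrywise within $a^2/3$, with probability at least $3/4$, in every model satisfying (A) whose rows are $(s,1,0)$-redundant. Then

$$N\ge c\left(\frac p{sa^4}+\frac p{a^2}\right).$$

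For fixed $\kappa$ and $\epsilon\le1/3$, the bound (4) is thus optimal up to a factor $\log^4p$.

### C. The exact cost of one atom

Proposition 3 comes from the difficulty of getting *every* row right. One might hope that a rough answer is much cheaper. For weak signals, it is not.

*Proposition 4 (Detection and localization).* Fix $\delta\in(0,1/2)$. There are constants $c,C,s_0$, depending only on $\delta$, with the following property. Consider model (2) with $s\ge s_0$, $sa^2\le c$, and $S$ uniform among the sets of size $s$. Let a masked algorithm read at most $N$ entries.

1. If $s\le p^{1/2-\delta}$ and $N\le cp/(sa^4)$, then any test of (2) against $\mathcal N(0,\mathbf I)$ has error probabilities summing to at least $7/8$.
2. If $s\le p^{1-\delta}$ and $N\le cp\log s/(sa^4)$, then any output $\hat S$ of size at most $s$ satisfies $\mathbb P(|\hat S\cap S|\ge s/2)\le1/100$.
3. With $C$ in place of $c$ in these two budgets, the respective tasks can be solved with error probability at most $1/10$, in time $O(N)$.

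Parts 1 and 2 also hold when the diagonal of $\boldsymbol\Sigma_S$ is replaced by ones.

Part 1 improves the lower bound of [13] by a factor $s$ and answers the question left there. Together with Proposition 1, it shows that learning an entire redundant factorization costs only logarithmically more than detecting one atom.

The factor $\log s$ in part 2 has a direct meaning. Below that budget, an algorithm cannot find $m$ rows of $S$ without reading about $pm/s$ rows about $1/(ma^4)$ times each. This is the design of the stages of Algorithm 1, and it must be paid for at order $\log s$ different scales.

### D. Speed-up over full columns

Take polynomially related parameters with $s\le p^{1/2-\delta}$ and $a^{-4}\ge s^{6+\delta}$. An entrywise estimate of $\boldsymbol\Gamma$ gives a test for (2). By (3), under the planted clique conjecture, a polynomial-time estimator using full columns must read $p/a^4$ entries, up to logarithms. Algorithm 1 reads $\tilde O(p/(sa^4))$ entries. For detecting one atom, Proposition 4 turns the same factor $s$ into a gain in running time.

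## V. Conclusion

When each row is an average of $s$ rows, annealed subsampling factorizes the matrix in polynomial time from a nearly minimal number of entries. For weak signals, and under the planted clique conjecture, the gain over full columns can be as large as the redundancy $s$.

The logarithmic factors are determined only for one atom, and the powers of $\kappa$ and $\epsilon$ are not optimized. The lower bounds concern masks chosen before the column is seen. Whether SOMF itself attains these rates with a decreasing reduction factor remains open.

## Appendix A. Proofs of the upper bounds

### A. Subsampling and stability of the filters

In this subsection and the next, the constants $C$ do not depend on $C_0$, which is chosen last. By (B), $p$ is large when $C_0$ is large. "With high probability" means with probability at least $1-p^{-4}$. We use $O(p^2)$ such events.

The first lemma is Maurey's sampling argument [19].

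*Lemma 1 (Subsampling preserves redundancy).* For $j\in\mathcal J$ and $0\le\ell\le L$, let $\mathbf w^{(j,\ell)}$ be the restriction of $\mathbf w^{(j)}$ to $R_\ell$, multiplied by $s/m_\ell$. With high probability,

$$|R_\ell|\le 2pm_\ell/s,\qquad \mathbf w^{(j,\ell)}\in\mathcal W_\ell,\qquad |\mathbf w^{(j,\ell)}-\mathbf w^{(j)}|_\Gamma\le \varepsilon_\ell:=C2^{-\ell/2}\omega a .$$

*Proof.* We use Bernstein's inequality in a Hilbert space [20]. If the $Y_l$ are independent and centered, with $\|Y_l\|\le b$ and $\sum\mathbb E\|Y_l\|^2\le v$, then

$$\mathbb P\Big(\big\|\textstyle\sum Y_l\big\|\ge t\Big)\le2\exp\big(-t^2/(2v+2bt/3)\big).$$

Take $Y_l=(w_l^{(j,\ell)}-w_l^{(j)})\boldsymbol\Gamma^{1/2}\mathbf e_l$. We may use $b=\kappa a/m_\ell$ and $v=\kappa^2a^2/m_\ell$. Since $m_\ell\ge2^\ell\kappa^2\omega^{-2}\log p$, the deviation is at most $C\kappa a\sqrt{\log p/m_\ell}\le\varepsilon_\ell$.

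The scalar inequality similarly gives $\|\mathbf w^{(j,\ell)}\|_1\le\kappa+C\omega\le2\kappa$ and the bound on $|R_\ell|$. The $\ell_\infty$ constraint always holds. ∎

The next lemma shows that a stage does not amplify earlier errors.

*Lemma 2 (Stability of a stage).* Fix a seed and a stage $\ell$. Condition on the masks and on the earlier stages. Let $\mathbf u$ be the input filter and $\bar{\mathbf w}$ the output filter. For any fixed $\mathbf w^\star\in\mathcal W_\ell$, with high probability,

$$|\bar{\mathbf w}-\mathbf w^\star|_\Gamma^2\le|\mathbf u-\mathbf w^\star|_\Gamma^2+\varrho,\qquad \varrho:=C\omega^2a^2/\log p .$$

*Proof.* Drop the index $\ell$ from $n,\sigma,\gamma$. Write $\mathbf z_t=w(\mathbf q_t)$, and choose $\mathbf q^\star\in\mathcal Q_\ell$ with $w(\mathbf q^\star)=\mathbf w^\star$. Let $\mathbf G_t$ have coordinates $\pm g_j$ at $(j,\pm)$ and $0$ at $0$. We write $\mathbb E_t$ for expectation given the past.

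The vector $\mathbf v=\mathbf z_t-\mathbf u$ satisfies $\|\mathbf v\|_2^2+a^2\|\mathbf v\|_1^2\le C\sigma^2$. By (A), $g_j$ is then the product of a $\sqrt2$-sub-Gaussian variable and a $C\sigma$-sub-Gaussian variable. Hence each $Y_{t,y}=G_{t,y}-\langle\mathbf q^\star,\mathbf G_t\rangle$ has conditional sub-exponential norm at most $C\sigma$. Since $\gamma\sigma\le\omega^2$ is small,

$$\mathbb E_te^{-\gamma Y_{t,y}}\le1-\gamma\mathbb E_tY_{t,y}+C\gamma^2\sigma^2 .$$

Let $\Phi_t=\mathrm{KL}(\mathbf q^\star\|\mathbf q_t)$. Projection onto $\mathcal Q_\ell$ does not increase the divergence from $\mathbf q^\star$. Therefore $\Phi_1\le\log(2p+1)$, and

$$\mathbb E_te^{\Phi_{t+1}-\Phi_t}\le\sum_yq_{t,y}\mathbb E_te^{-\gamma Y_{t,y}}\le\exp\big(-\gamma\langle\mathbf q_t-\mathbf q^\star,\mathbb E_t\mathbf G_t\rangle+C\gamma^2\sigma^2\big).$$

Apply Markov's inequality to the resulting supermartingale. Since $\Phi_{n+1}\ge0$ and $n\gamma^2\sigma^2=\log p$, with high probability

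$$\frac1n\sum_t\langle\mathbf z_t-\mathbf w^\star,\mathbb E_t\mathbf g\rangle=\frac{2\kappa}n\sum_t\langle\mathbf q_t-\mathbf q^\star,\mathbb E_t\mathbf G_t\rangle\le\frac{C\kappa\log p}{n\gamma}\le\frac{C\omega^2a^2}{\log p}.$$

On $R_\ell$, we have $\mathbb E_t\mathbf g=(\boldsymbol\Gamma-\operatorname{diag}\boldsymbol\Gamma)(\mathbf z_t-\mathbf u)$. Restoring the diagonal changes each term of the first sum by at most

$$a^2\|\mathbf z_t-\mathbf w^\star\|_\infty\|\mathbf z_t-\mathbf u\|_1\le8\kappa^2a^2/m_\ell\le8\omega^2a^2/\log p .$$

Finally,

$$|\mathbf z_t-\mathbf w^\star|_\Gamma^2-|\mathbf u-\mathbf w^\star|_\Gamma^2\le2(\mathbf z_t-\mathbf w^\star)^\top\boldsymbol\Gamma(\mathbf z_t-\mathbf u).$$

Average over $t$ and use the convexity of $|\cdot|_\Gamma^2$. ∎

### B. Proof of Proposition 1

*1) Accuracy of the filters.* Fix a seed $i\in\mathcal J$. Let $r_\ell$ be the $|\cdot|_\Gamma$-distance between $\mathbf w^{(i)}$ and the filter after stage $\ell$, so that $r_{-1}\le\omega a$. Lemmas 1 and 2, with $\mathbf w^\star=\mathbf w^{(i,\ell)}$, give

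$$r_\ell\le\sqrt{(r_{\ell-1}+\varepsilon_\ell)^2+\varrho}+\varepsilon_\ell .$$

For $x,y\ge0$ we have $\sqrt{(x+y)^2+\varrho}\le\sqrt{x^2+\varrho}+y$. Induction then gives $r_L\le\sqrt{(L+1)\varrho}+r_{-1}+2\sum_\ell\varepsilon_\ell$. As $L\le\log_2p$,

$$|\mathbf w_i-\mathbf e_i|_\Gamma\le C\omega a\qquad\text{for all } i\in R_0\cap\mathcal J.\tag{6}$$

*2) Accuracy of the statistics.* Given $\mathbf W$, each entry of $\bar{\mathbf B}$ averages $n_{L+1}$ independent variables with sub-exponential norm at most $C\sigma_{L+1}$. Its mean differs from the corresponding entry of $\boldsymbol\Gamma\mathbf W$ by at most $\kappa a^2/s\le\omega^2a^2/\kappa$. Bernstein's inequality and $\|\mathbf w_i\|_1\le2\kappa$ give

$$\|\bar{\mathbf B}-\boldsymbol\Gamma\mathbf W\|_{\max}\le C\omega^2a^2/\kappa,\qquad\|\bar{\mathbf C}-\mathbf W^\top\boldsymbol\Gamma\mathbf W\|_{\max}\le C\omega^2a^2 .\tag{7}$$

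*3) Accuracy of the dictionary.* Fix $j\in\mathcal J$, and let $F(\mathbf c)=\frac12|\mathbf W\mathbf c-\mathbf e_j|_\Gamma^2$. The vector $\mathbf c=\mathbf w^{(j,0)}$ is feasible and supported on $R_0\cap\mathcal J$. By (6), Lemma 1 and (B), the constrained minimum therefore satisfies $F^\star\le C\kappa^2\omega^2a^2$.

By (7), the gradient used in step 4 has $\ell_\infty$ error at most $\chi=C\kappa\omega^2a^2$. The image of the feasible set under $\mathbf W$ has $|\cdot|_\Gamma$-diameter at most $8\kappa^2a$. Thus $\phi_t=F(\mathbf c_t)-F^\star-4\kappa\chi$ satisfies

$$\phi_{t+1}\le\Big(1-\frac2{t+2}\Big)\phi_t+\frac12\Big(\frac2{t+2}\Big)^2(8\kappa^2a)^2 .$$

By induction, $\phi_t\le128\kappa^4a^2/(t+2)$ for $t\ge1$. For $C_0$ large enough, we obtain

$$|\mathbf W\hat{\mathbf d}_j-\mathbf e_j|_\Gamma\le C\kappa\omega a\le\epsilon a/4 .\tag{8}$$

*4) Conclusion.* By (7) and (8), the covariance error in (5) is at most $(C\kappa^2\omega^2+\epsilon/2+\epsilon^2/16)a^2\le\epsilon a^2$. The reconstruction error is at most $|\mathbf W\hat{\mathbf d}_j-\mathbf e_j|_\Gamma^2+\|\mathbf W\hat{\mathbf d}_j\|_2^2$, and the last term is at most $8\kappa^4/s$.

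Since $m_0<2\kappa^2\omega^{-2}\log p$, Lemma 1 gives the bound on $K$. It also gives

$$N=\sum_{\ell=0}^L|R_\ell|n_\ell+pn_{L+1}\le C\,\frac ps\,\frac{\kappa^4\log^3p}{(\omega a)^4}\,(m_0+2L+1+3sa^2),$$

which implies (4). ∎

### C. Proof of Proposition 2

Let $\hat{\boldsymbol\Gamma}=\hat{\mathbf D}\bar{\mathbf C}\hat{\mathbf D}^\top$, which satisfies (5) on all rows. The off-diagonal entries of $\mathbf Q$ are at most $1-\mu$ in absolute value, so

$$\Gamma_{jj}\le(1-\mu)\|\mathbf d_j\|_1^2+\mu\|\mathbf d_j\|_2^2\le(1-\mu)a^2+\mu a\|\mathbf d_j\|_\infty .$$

Keep the rows with $\hat\Gamma_{jj}\ge(1-\epsilon)a^2$. All pure rows are kept. Every kept row has $\|\mathbf d_j\|_\infty\ge(1-2\epsilon/\mu)a$, so it lies within $\ell_1$-distance $4\epsilon a/\mu$ of some $\pm a\mathbf e_h$.

For two kept rows near atoms $h$ and $h'$, we have $\hat\Gamma_{jl}/a^2=\pm Q_{hh'}+O(\epsilon/\mu)$. The relation $|\hat\Gamma_{jl}|\ge(1-\mu/2)a^2$ therefore sorts the kept rows into $k$ classes, one per atom.

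Choose a representative $i_h$ of each class. Put $\hat Q_{hh'}=\hat\Gamma_{i_hi_{h'}}/a^2$ and $y_{jh}=\hat\Gamma_{i_hj}/a$. After a signed permutation of the atoms,

$$\|\hat{\mathbf Q}-\mathbf Q\|_{\max}\le C\epsilon/\mu,\qquad\|\mathbf y_j-\mathbf Q\mathbf d_j\|_\infty\le C\epsilon a/\mu .$$

Let $\tilde{\mathbf d}_j$ minimize $\|\hat{\mathbf Q}\mathbf d-\mathbf y_j\|_\infty$ over $\|\mathbf d\|_1\le a$, which is a linear program. Since $\mathbf d_j$ is feasible, $\mathbf v=\tilde{\mathbf d}_j-\mathbf d_j$ satisfies $\|\mathbf Q\mathbf v\|_\infty\le C\epsilon a/\mu$. Hence $\mu\|\mathbf v\|_2^2\le\|\mathbf v\|_1\|\mathbf Q\mathbf v\|_\infty\le C\epsilon a^2/\mu$. ∎

### D. Proof of Proposition 4, part 3

We iterate a form of sequential thresholding [21], which [13] used for detection. Maintain a set $F$ of found rows, initially empty, and put $m=\max(1,|F|)$. Stop when $|F|\ge s/2$.

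In one iteration, each row outside $F$ becomes a candidate with probability $m/s$. Its statistic is $x_j^2-1$ if $F$ is empty, and $x_jm^{-1/2}\sum_{l\in F}x_l$ otherwise. As long as $F\subset S$, this statistic has bounded variance. Its mean is $a^2\sqrt m$ if $j\in S$, and zero otherwise.

For $i=1,\dots,\lceil2\log_2p\rceil$, read $F$ and the surviving candidates on $\lceil Ci^2/(ma^4)\rceil$ new columns. Discard the candidates whose empirical mean is below $a^2\sqrt m/2$. Add the final survivors to $F$.

By Chebyshev's inequality, a decision at step $i$ is wrong with probability at most $1/(4i^2)$. A candidate in $S$ thus survives with probability at least $1/2$. A candidate outside $S$ survives with probability at most $p^{-4}$, and costs $O(1/(ma^4))$ entries in expectation. Since $\log^3p\le p/s$, the expected cost of an iteration is

$$O\Big(\frac{pm/s+m\log^3p}{ma^4}\Big)=O\Big(\frac p{sa^4}\Big).$$

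The number $Y$ of new rows of $S$ has $\mathbb EY\ge m/4$ and $\mathbb EY^2\le2m^2$. By the Paley–Zygmund inequality, $Y\ge m/8$ with probability at least $1/128$.

With probability $0.97$, a bounded number of iterations therefore finds a first row, $O(\log s)$ iterations find $s/2$ rows, and no false row is added. Under pure noise, $F$ stays empty with at least the same probability. Markov's inequality converts the expected cost into a fixed budget. Each entry read takes $O(1)$ operations. ∎

## Appendix B. Proofs of the lower bounds

The auxiliary symbols of this appendix are independent of those of Algorithm 1. Let $\mathbb P_U$ be the law of the run when the columns have covariance $\boldsymbol\Sigma_U$.

### A. Gaussian moments and proof of Proposition 3

*Lemma 3.* Let $f_0,f_1$ be centered Gaussian densities whose covariances are at least $\mathbf I/2$ and differ by $\boldsymbol\Delta$. If $\lambda\ge1$ and $\lambda\|\boldsymbol\Delta\|_F\le1/4$, then

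$$\int f_1(f_1/f_0)^\lambda\le\exp(4\lambda^2\|\boldsymbol\Delta\|_F^2).$$

*Proof.* After whitening $f_0$, the covariance of $f_1$ has eigenvalues $1+u_i$, with $\sum u_i^2\le4\|\boldsymbol\Delta\|_F^2$. The integral equals $\prod_i(1+u_i)^{-\lambda/2}(1-\lambda u_i)^{-1/2}$. Now use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. ∎

*Proof of Proposition 3.* Fix $S$ of size $s$. Under $\mathbb P_S$, some row $j\notin S$ is read at most $2N/p$ times in expectation. The models $S$ and $S\cup\{j\}$ are both admissible, and their values of $\Gamma_{jj}$ differ by $a^2$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_S\|\mathbb P_{S\cup\{j\}})\ge1/2$.

Only masks containing $j$ contribute to this divergence. Each contributes at most $a^2/2$, as one sees by also revealing the code. Each also contributes at most $24sa^4$. Indeed, if $sa^4\le1/48$, apply Jensen's inequality and Lemma 3 with $\lambda=1$ and $\|\boldsymbol\Delta\|_F^2\le3sa^4$. Otherwise the first bound suffices. Thus $(2N/p)\min(a^2/2,24sa^4)\ge1/2$. ∎

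### B. Selecting a scale

We now prove parts 1 and 2 of Proposition 4. We find a scale $m$ on which the algorithm spends little, and show that it cannot then single out $m$ rows of $S$. Every step also applies to the model with unit diagonal.

Write $\rho=s/p$ and $N=\nu/(\rho a^4)$. Let $\mathbb P$ be the joint law of $S$ and the run. Fix

$$\beta=10^{-3},\quad\Lambda=p^{\delta/4},\quad\lambda=\frac{32}\delta,\quad b=\frac{1000}\delta,\quad\tau=\frac{\log\Lambda}{16\lambda b},\quad\gamma=\beta^2e^{-2b-72}.$$

We take $c$ small and $s_0$ large in terms of $\delta$. In particular, $\tau\ge1$. Call an integer $m$ *admissible* if $\max(1,s^2p^{\delta/2-1})\le m\le s$, and put $n_*=1/(ma^4)$.

We add some bookkeeping, which does not affect the algorithm. After a mask is chosen, and before its entries are revealed, process its rows one at a time:

- increase the counter $c_j$ of the row by one;
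- toss an independent coin with heads probability $1/(\tau n_*)$;
- permanently *flag* the row if the coin shows heads or if $c_j\ge n_*$.

After the last column, flag the rows of $\hat S$ one at a time. For a test, take $\hat S=\emptyset$.

Let $M_i=\gamma16^im/\rho$, and let $i_*\ge1$ be the least index with $M_{i_*}\ge p$. For $0\le i<i_*$, let $H_i$ be the current set of rows that are flagged or have $c_j\ge4^{-i}n_*$. Let $H_{i_*}$ contain all rows from the start. These sets are nested and grow with time. The run is *thin* at a given moment if $|H_i|\le M_i$ for all $i$.

*Lemma 4 (A thin scale exists).* Among any $d$ admissible powers of two, there is an $m$ for which

$$\mathbb P(\text{the run is not thin at the end})\le\frac\nu\gamma\Big(\frac9d+\frac3\tau\Big).$$

*Proof.* The final counters do not depend on $m$. Define

$$\Psi(m)=\sum_{i\ge0}\frac{\rho}{16^im}\,\#\{j:c_j\ge4^{-i}/(ma^4)\}.$$

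Summing over all powers of two gives $\sum_m\Psi(m)\le\sum_i\rho16^{-i}\sum_j2\cdot4^ia^4c_j\le3\nu$. So one of the $d$ values has $\mathbb E\Psi(m)\le3\nu/d$.

For this $m$, the expected number of heads is at most $\nu m/(\rho\tau)$. Admissibility gives $|\hat S|\le s\le M_0/3$ for large $p$. The run is therefore thin unless $\Psi(m)>\gamma/3$ or there are more than $M_0/3$ heads. Markov's inequality concludes. ∎

### C. A small atom cannot be singled out

For a set $R$ of $m$ rows, let $T_R$ be the moment when its last row is flagged. Let $E_R$ be the event that this moment occurs and that the run is then thin.

*Lemma 5.* We have $\rho^m\sum_{|R|=m}\mathbb P_R(E_R)\le(e^{68}\gamma)^m$.

*Proof.* *1) A counting bound.* Let $(\mathbb Q_R)$ be laws of the run in which the distribution of each column, given the past and the mask, depends on $R$ only through the current set $R\cap H_i$. We claim that

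$$\rho^m\sum_R\mathbb Q_R(E_R)\le\rho^m\binom{\lfloor M_i\rfloor}m\le(e\gamma16^i)^m.\tag{9}$$

Number the rows in their order of entry into $H_i$. For an $m$-subset $\mathcal I$ of $\{1,\dots,\lfloor M_i\rfloor\}$, define a law $\mathbb Q^{\mathcal I}$ by using, in place of $R\cap H_i$, the rows that have so far received a number in $\mathcal I$.

On $E_R$, the rows of $R$ receive some such set $\mathcal I$ of numbers. On the event that they receive exactly $\mathcal I$, the laws $\mathbb Q_R$ and $\mathbb Q^{\mathcal I}$ have the same density. For fixed $\mathcal I$, these events are disjoint as $R$ varies. Each $\mathcal I$ thus contributes at most one to the sum, which proves (9).

*2) Activating the rows gradually.* Let $\mathbb P_R^i$ be the law in which each column has covariance $\boldsymbol\Sigma_{R\cap H_i}$, with $H_i$ taken after processing its mask. Then $\mathbb P_R^{i_*}=\mathbb P_R$. Put $\mu_i=\rho^m\sum_R\mathbb P_R^i(E_R)$. By (9), $\mu_0\le(e\gamma)^m$.

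Fix $i<i_*$. Let $\boldsymbol\Delta_t$ be the difference on $O_t$ between the covariances used by $\mathbb P_R^{i+1}$ and $\mathbb P_R^i$. A row is read fewer than $4^{-i}n_*$ times while outside $H_i$. On every run, therefore,

$$\sum_t\|\boldsymbol\Delta_t\|_F^2\le2a^4m\sum_t|(O_t\cap R)\setminus H_i|\le2m4^{-i}.$$

Let $h_i=2^{i+2}$. Since $16^i<s/(\gamma m)$, we have $h_i\|\boldsymbol\Delta_t\|_F\le h_ima^2\le4\gamma^{-1/4}sa^2\le1/4$.

Let $f_1,f_0$ be the two densities of a masked column. Normalizing $f_1^{h_i}f_0^{1-h_i}$ at each step defines a law $\mathbb Q_R$, which depends on $R$ only through $R\cap H_{i+1}$. By Lemma 3, the product of the normalizing constants is at most $e^{128m}$. Hence $Y_R=d\mathbb P_R^{i+1}/d\mathbb P_R^i$ satisfies

$$\mathbb E_R^i[Y_R^{h_i}1_{E_R}]\le e^{128m}\mathbb Q_R(E_R).$$

Hölder's inequality, applied jointly over $R$ and the run, and (9) give

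$$\mu_{i+1}\le\mu_i^{1-1/h_i}\big(e^{128}\cdot e\gamma16^{i+1}\big)^{m/h_i}.$$

By induction, $\frac1m\log\mu_{i_*}\le\log(e\gamma)+\sum_{i\ge0}(131+3i)2^{-i-2}=\log\gamma+68$. ∎

### D. The other rows of the atom do not help

Let $\mathcal L(U)$ be the likelihood ratio of $\mathbb P_U$ to $\mathbb P_\emptyset$ for the entries revealed so far. We truncate these ratios, as in the truncated second moment method [22], and then bound a higher moment.

Let $T$ be the moment when the $m$-th row of $S$ is flagged, or the end of the run if this never happens. At $T$, let $R$ be the set of flagged rows of $S$, and let $V=S\setminus R$.

*Lemma 6 (Truncation).* With probability at least $1-2\beta$, the following hold at time $T$ for all $U\subset V$:

$$\mathcal L(U)\le\Lambda^{|U|/2},\tag{10}$$

$$\mathcal L(R\cup U)\le e^{bm}\Lambda^{|U|}\mathcal L(R)\qquad\text{if }|R|=m.\tag{11}$$

*Proof.* Condition on $S$. Up to $T$, the coins tossed for unflagged rows of $S$ show at most $m$ heads. Their expected number is thus at most $m\tau n_*=\tau/a^4$. Except with probability $1/b\le\beta$, we therefore have

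$$a^4\sum_{j\in V}c_j\le b\tau\quad\text{at time }T.\tag{12}$$

Fix a nonempty $U\subset S$. By Lemma 3, the process

$$\mathcal L(U)^\lambda\exp\Big(-4\lambda^2a^4\sum_t|O_t\cap U|^2\Big)$$

is a nonnegative supermartingale starting at one. Suppose that $U\subset V$, that (12) holds and that (10) fails. Then $a^4\sum_t|O_t\cap U|^2\le b\tau|U|$, so the process exceeds $\Lambda^{\lambda|U|/4}=p^{2|U|}$ at $T$. By the maximal inequality, this has probability at most $p^{-2|U|}$. The sum over $U$ is at most $2/p$.

Next fix disjoint sets $R',U\subset S$, with $|R'|=m$ and $U\ne\emptyset$. Put $\lambda'=\lambda+b^{-1}\log(es/m)$. For large $p$, we have $\lambda'\le(\log\Lambda)/32$. Also $\lambda'a^2\sqrt{2ms}\le\sqrt2(\lambda+2)sa^2\le1/4$. Apply Lemma 3 to the joint density of the two groups of rows and to the product of its marginals. It shows that

$$\Big(\frac{\mathcal L(R'\cup U)}{\mathcal L(R')\mathcal L(U)}\Big)^{\lambda'}\exp\Big(-8\lambda'^2a^4m\sum_t|O_t\cap U|\Big)$$

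is a supermartingale starting at one.

If $U\subset V$, its counters are below $n_*$, so $a^4m\sum_t|O_t\cap U|\le|U|$ at $T$. If the ratio in parentheses also exceeds $e^{bm}\Lambda^{|U|/2}$, the process exceeds $(es/m)^mp^{2|U|}$. Summing the maximal inequality over $R'$ and $U$ again gives at most $2/p$. Outside these events, multiplying by (10) gives (11). The total failure probability is at most $\beta+4/p\le2\beta$. ∎

*Lemma 7 (Barrier).* For admissible $m$, the probability that the run is thin at the end and flags at least $m$ rows of $S$ is at most $3\beta$.

*Proof.* Now let $R$ be a fixed set of size $m$. Let $V$ be uniform among the $(s-m)$-subsets of its complement. Let $G_V$ be the event that $E_R$ occurs and that (11) holds at $T_R$ for all $U\subset V$. With all ratios evaluated at $T_R$, define

$$Z_R=\mathbb E_V\Big[\frac{\mathcal L(R\cup V)}{\mathcal L(R)}1_{G_V}\Big].$$

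Since $\mathbb P(R\subset S)\le\rho^m$, Lemma 6 bounds the desired probability by $2\beta+\rho^m\sum_R\mathbb E_RZ_R$.

Let $h=\lceil\log p\rceil$, and take independent copies $V_1,\dots,V_h$ of $V$. Put $U_l=V_l\cap(V_1\cup\dots\cup V_{l-1})$. By (11),

$$Z_R^h\le e^{bmh}\,\mathbb E_{V_1,\dots,V_h}\prod_{l=1}^h\Lambda^{|U_l|}\frac{\mathcal L(R\cup V_l)}{\mathcal L(R\cup U_l)} .$$

For fixed sets, the product of the ratios is a martingale of mean one under $\mathbb P_R$. To see this, consider one column and integrate out its entries in $V_h\setminus U_h$. They are independent standard normals under $\mathbb P_R$ and occur only in the last factor, which integrates to one. Then repeat with $h-1,\dots,1$. The run has bounded length, so optional stopping applies.

For any fixed $U$, we have $\mathbb P(U\subset V)\le\rho^{|U|}$. Expanding the power gives

$$\mathbb E[\Lambda^{|U_l|}\mid V_1,\dots,V_{l-1}]\le(1+\rho\Lambda)^{hs}\le e^m .$$

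The last step uses $h\Lambda\le p^{\delta/2}$ and admissibility. It follows that $(\mathbb E_RZ_R^h)^{1/h}\le e^{(b+1)m}$.

The variable $Z_R$ vanishes outside $E_R$, and $\rho^m\binom pm\le s^m\le e^{mh}$. Hölder's inequality and Lemma 5 now give

$$\rho^m\sum_R\mathbb E_RZ_R\le e^{(b+2)m}\Big(\rho^m\sum_R\mathbb P_R(E_R)\Big)^{1-1/h}\le(e^{b+36}\sqrt\gamma)^m\le\beta .\qquad∎$$

### E. Proof of Proposition 4, parts 1 and 2

*1) Detection.* Here $m=1$ is admissible and $\nu\le c$. By Lemma 4 with $d=1$, and Lemma 7, no row of $S$ is flagged with probability at least $1-4\beta$.

Let $G_S$ be the event that $\mathcal L(U)\le\Lambda^{|U|}$ at the end of the run, for all $U\subset S$. By (10), the variable $Z=\mathbb E_S[\mathcal L(S)1_{G_S}]$, averaged over the choice of $S$, has $\mathbb E_\emptyset Z\ge1-6\beta$. The martingale argument of Lemma 7, with $R=\emptyset$ and two copies $S,S'$, gives

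$$\mathbb E_\emptyset Z^2\le\mathbb E\Lambda^{|S\cap S'|}\le e^{s\rho\Lambda}\le1+\beta .$$

Hence $\mathbb E_\emptyset(1-Z)^2\le13\beta$. The likelihood ratio of the mixture is at least $Z$. Its total variation distance from $\mathbb P_\emptyset$ is therefore at most $\mathbb E_\emptyset(1-Z)_+\le\sqrt{13\beta}<1/8$. This proves part 1.

*2) Localization.* Since $s\le p^{1-\delta}$, every power of two in $[s^{1-\delta/2},s/2]$ is admissible. For large $s$, there are at least $(\delta/4)\log_2s$ of them. Moreover, $\nu\le c\log s$, and $\tau$ is a fixed multiple of $\log p$. For small $c$, Lemma 4 thus gives a scale $m\le s/2$ at which the run is thin with probability at least $1-\beta$.

All rows of $\hat S$ are flagged. Lemma 7 then gives $\mathbb P(|\hat S\cap S|\ge s/2)\le4\beta<1/100$, which proves part 2. ∎
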